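# THE EXACT ASYMPTOTIC VALUE OF THE BEST SYMMETRIC ORTHOGONAL APPROXIMATION OF A GAUSSIAN TENSOR, FOR EVERY ORDER m ≥ 3 AND EVERY PROPORTIONAL RANK

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, we determine how much of a real Gaussian symmetric tensor of order $m$ and dimension $n$ is captured by its best symmetric orthogonal approximation of rank $r$, in the limit $n\to\infty$, $r/n\to\alpha$. The result holds for every fixed $m\ge3$ and every $\alpha\in(0,1]$, and so includes the approximate diagonalization of third and fourth order tensors. The limit is a one-dimensional minimization involving the exponential moments of the nuclear norm of a Gaussian matrix. The proof rests on an entropy inequality for the polar decomposition and on an interpolation that needs no convexity of the covariance.

**Key words:** *symmetric tensor, low rank orthogonal approximation, polar decomposition, random tensor, spin glass*

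**Mathematics Subject Classification:** *15A69, 60B20, 82B44*

---

## 1 Introduction

The symmetric low rank orthogonal approximation (SLROA) problem asks for the $r$ orthonormal vectors whose tensor powers capture the largest part of a given symmetric tensor. For $r=n$ it is the approximate diagonalization problem of independent component analysis [20]. Du and Hu [8] proved that a suitably shifted polar decomposition iteration always converges to a KKT point of this problem. To judge such a point, one needs to know the optimal value. For random matrices it follows from the Eckart–Young theorem and the semicircle law. This paper computes it for Gaussian tensors.

For $r=1$ the answer is given by the ground state energy of the spherical $m$-spin glass [1,21]; see [6] for a recent treatment of tensor norms. A fixed number of vectors with prescribed inner products is the subject of the theory of spherical vector spin glasses [2,5,16]. Husson and Ko [14] allow sublinearly many vectors in the quadratic case. When $r$ is proportional to $n$, there are of order $n^2$ orthogonality constraints, and these results do not apply. We are not aware of a published determination of the limit in this regime for any $m\ge3$.

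We prove one formula for all $m\ge3$ and all $\alpha=\lim r/n\in(0,1]$. In the language of spin glasses, the one-step replica symmetry breaking value is exact. At full rank, the best approximation of a standard Gaussian symmetric tensor has squared norm about $1.76\,n^2$ for $m=3$ and $1.98\,n^2$ for $m=4$. These two figures are numerical evaluations of the formula and are not used below.

The upper bound is a Gaussian comparison in the spirit of Guerra [10]. For the lower bound we plant a critical point, as Huang and Sellke [13] do on the sphere. Their argument uses interpolation upper bounds near the planted point. Here the covariance $\sum_{ij}Q_{ij}^m$ depends on an $r\times r$ overlap matrix $Q$, and for odd $m$ it is not convex. We therefore treat the planted frame as the signal of an inference problem, and combine adaptive interpolation [4] with a pinning argument related to [9]. This reduces the lower bound to an entropy inequality for a matrix ensemble, which we prove for every order.

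Section 2 states the main theorem, and Section 3 collects technical lemmas. The upper bound, the entropy inequality and the lower bound are proved in Sections 4, 5 and 6. Section 7 contains final remarks.

## 2 Preliminaries and Problem Description

### 2.1 Notation

Tensors carry the Hilbert–Schmidt inner product, $\mathcal A\mathbf x^k$ denotes contraction with $k$ copies of $\mathbf x$, and $\rho(\mathcal A)=\max_{\|\mathbf x\|=1}|\mathcal A\mathbf x^m|$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\circ$ is the entrywise product. The columns of $X$ are $\mathbf x_i$. We put $N=nr$.

The tangent space of $\mathrm{St}(r,n)=\{X\in\mathbb R^{n\times r}:X^\top X=I\}$ at $X$ is $\{V:X^\top V\text{ is skew}\}$, with orthogonal projection $\Pi_X$. For a symmetric matrix $K$ with eigenvalues $k_a$, the operator $L_KV=\Pi_X(VK)$ on this space has eigenvalues $k_a$, each $n-r$ times, and $(k_a+k_b)/2$ for $a<b$. In polar coordinates $Z=XS$ we have $dZ=\det L_S\,dX\,dS$.

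A Gaussian element of a Euclidean space has *level* $s$ if its orthonormal coordinates are independent $N(0,s/n)$. For a Gaussian symmetric tensor of level at most one, $\rho$ has bounded moments and is bounded with high probability (whp).

A density $\exp(-\phi)$ on a convex set is *$n$-log-concave* if $\nabla^2\phi\succeq nI$. It then satisfies the Poincaré inequality $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2/n$, and a 1-Lipschitz function deviates from its mean by $t$ with probability at most $2\exp(-nt^2/2)$ [17]. Relative entropy is written $\mathrm{KL}$.

### 2.2 The approximation problem for a Gaussian tensor

As in [8], minimizing $\|\mathcal A-\sum_{i=1}^r\lambda_i\mathbf x_i^m\|^2$ over $\lambda$ leaves $\|\mathcal A\|^2-f(X)$, where

$$f(X):=\sum_{i=1}^r(\mathcal A\mathbf x_i^m)^2,\qquad X\in\mathrm{St}(r,n).$$

For a probability measure $\mu$ on $(0,\infty)$ define

$$I_\alpha(\mu):=\int\big(\sigma^2-2(1-\alpha)\log\sigma\big)d\mu-\alpha\iint\log|\sigma^2-\sigma'^2|\,d\mu\,d\mu+C_\alpha,$$

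$$C_\alpha:=-\frac32+\frac\alpha2\log\alpha-\frac{(1-\alpha)^2}{2\alpha}\log(1-\alpha).$$

The singular values of an $n\times r$ Gaussian matrix $Z$ of level one satisfy a large deviation principle with speed $N$ and strictly convex rate $I_\alpha/2$ [12, Section 5.5]. By Varadhan's lemma, for $c\ge0$,

$$\Psi_\alpha(c):=\max_\mu\Big\{c\int\sigma\,d\mu-\tfrac12I_\alpha(\mu)\Big\}=\lim_{n\to\infty}\frac1N\log\mathbb E\exp(cn\|Z\|_*).\tag{2.1}$$

From $\langle Z,X\rangle\le\|Z\|_*\le\sqrt r\|Z\|_F$ we get $c^2/2\le\Psi_\alpha(c)\le c+c^2/2$.

**Theorem 2.1 (Exact Asymptotic Value).** *Fix $m\ge3$, and let $n\to\infty$ with $r/n\to\alpha\in(0,1]$. If $\mathcal A$ is a Gaussian symmetric tensor of level one, then in probability*

$$\frac1r\max_{X\in\mathrm{St}(r,n)}f(X)\to\Lambda_m(\alpha)^2,\qquad\Lambda_m(\alpha):=\inf_{y>0}\Big\{\frac{\Psi_\alpha(\sqrt m\,y)}y-\frac{(m-1)y}2\Big\}.$$

*For a standard Gaussian symmetric tensor the maximum is thus $(\Lambda_m(\alpha)^2+o(1))\,nr$.*

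*Proof.* For $\alpha<1$, combine Theorems 4.1 and 6.1. To reach $\alpha=1$, note that adding a column increases $\max f$ by an amount between $0$ and $\rho(\mathcal A)^2$. Splitting the columns of $Z$ gives $0\le\Psi_1-\alpha\Psi_\alpha\le(1-\alpha)(c+c^2/2)$. The infimum can be restricted to $y\le2\sqrt m$ by the bounds following (2.1). Hence $\Lambda_m(\alpha)\to\Lambda_m(1)$ as $\alpha\uparrow1$. □

From now on $0<\alpha<1$ and $\delta:=1-\alpha/2$.

## 3 Technical Lemmas

**Lemma 3.1 (Contraction).** *Let $m\ge3$, $X,Y\in\mathrm{St}(r,n)$, $Q=X^\top Y$ and $w\in\mathbb R^r$. Then*
$$\sum_{ij}w_iw_jQ_{ij}^m\ge\sum_iw_i^2(mQ_{ii}-m+1).$$

*Proof.* For $m\ge4$ and $|q|\le1$ we have $q^m-mq+m-1\ge q^4-4q+3\ge(1-q^2)^2$. Both $\sum_{j\ne i}|Q_{ij}|^m$ and $\sum_{j\ne i}|Q_{ji}|^m$ are at most $(1-Q_{ii}^2)^2$, so diagonal dominance applies.

For $m=3$ put $\mathbf d_i=\mathbf y_i-\mathbf x_i$ and $\mathbf u_i=(\mathbf x_i+\mathbf y_i)/2$. Expanding the squares shows that the left side minus the right side equals
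$$\frac94\Big\|\sum_iw_i\operatorname{sym}(\mathbf u_i\otimes\mathbf d_i\otimes\mathbf d_i)\Big\|^2+\frac1{16}\Big\|\sum_iw_i\mathbf d_i^3\Big\|^2.\qquad\square$$

**Lemma 3.2 (Equal Weights).** *Let $r<n$, $c\ge0$, and let $Z$ be Gaussian of level one. Among diagonal $M\succeq0$ of trace $r$, the quantity $\mathbb E\exp(cn\|ZM^{1/2}\|_*)$ is largest at $M=I$.*

*Proof.* By continuity assume $M\succ0$. Put $P=M^{-1}$ and let $P^\circ$ be its traceless part. The flow $\dot M=P^\circ$ is the gradient flow of $\log\det M$ at fixed trace, so it converges to $I$.

Let $V=ZM^{1/2}$ and $V^\top V=O\operatorname{diag}(s_a^2)O^\top$. The gradient of $\|V\|_*$ in the $i$th column is a unit vector. Its Laplacian in that column is $g_{ii}$, where
$$g=O\operatorname{diag}(g_a)O^\top,\qquad g_a=\frac{n-r}{s_a}+\sum_{b\ne a}\frac1{s_a+s_b}.$$
There is no singular part, because rank deficient matrices have codimension at least two. The derivative of our quantity along the flow is therefore a positive multiple of $\mathbb E[\operatorname{tr}(gP^\circ)\exp(cn\|V\|_*)]$.

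Given the $s_a$, the matrix $O$ has density proportional to $\exp\phi$, with $\phi=-n\operatorname{tr}(V^\top VP)/2$. For the Laplacian on the orthogonal group generated by the plane rotations, $F=\operatorname{tr}(gP^\circ)$ satisfies $\Delta F=-2rF$. Integration by parts gives
$$2r\,\mathbb EF=\mathbb E\langle\nabla F,\nabla\phi\rangle=-n\,\mathbb E\sum_{a,b}(g_a-g_b)(s_a^2-s_b^2)(O^\top PO)_{ab}^2.$$
This is nonnegative, since $g_a$ and $s_a$ are oppositely ordered. □

For $c>0$ let $\nu_c$ be the law with density proportional to $\exp(cn\|Z\|_*-n\|Z\|_F^2/2)$. Let $\mu$ be the maximizer in (2.1), and let $\mathrm E_\mu$ average over independent $\sigma,\sigma'$ with law $\mu$. Put

$$\bar\sigma=\mathrm E_\mu\sigma,\qquad\chi=\bar\sigma-c,\qquad\vartheta=\frac c{\bar\sigma},\qquad\chi_2=\mathrm E_\mu\Big[\frac{1-\alpha}{\sigma^2}+\frac{2\alpha}{(\sigma+\sigma')^2}\Big].$$

**Lemma 3.3 (Tilted Ensemble).** *Let $Z=XS$ be the polar decomposition of $Z\sim\nu_c$.*

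(a) *$X$ is uniform and independent of $S$. The law of $S$ is orthogonally invariant and $n$-log-concave.*

(b) *The spectral distribution of $S$ converges to $\mu$. There are constants $s_\pm>0$ such that $2s_-I\preceq S\preceq\frac12s_+I$ whp.*

(c) *$\Psi_\alpha$ is $C^1$, and $\Psi_\alpha'(c)=\bar\sigma=\lim\mathbb E\operatorname{tr}S/r$.*

*Proof.* The density of $S\succ0$ is proportional to $\det L_S\exp(-n\|S-cI\|_F^2/2)$, and $L_S$ is linear in $S$. This proves (a). By the Poincaré inequality, the functions under the limit in (2.1) have second derivatives in $[0,1]$. With the large deviation principle, this gives (c) and the convergence to $\mu$.

The upper bound on $S$ follows from concentration and a net. The density of the ordered singular values of a Gaussian matrix is log-supermodular, and the tilt increases in each of them. By the FKG inequality [15], the tilt stochastically increases the least singular value. Without the tilt, that value tends to $1-\sqrt\alpha>0$. □

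For the next lemma put $u_k=\mathrm E_\mu\sigma^{-k}$, $u=u_1$, and
$$v=\operatorname{Var}_\mu\sigma,\qquad e=\bar\sigma u-1,\qquad w=\frac{v(1+e)}{\bar\sigma^2},\qquad h=\frac{ew}{e+w}.$$

**Lemma 3.4 (Moment Inequalities).**

(a) *$\chi=(1-\alpha)u+\alpha\mathrm E_\mu(\sigma+\sigma')^{-1}$. Moreover $\delta\le\bar\sigma\chi=1-v$ and $1\le1+e\le1/\vartheta$.*

(b) *$\bar\sigma\chi\le\delta+(1-\alpha)e+\frac\alpha2h$, and $e+(1-\alpha)\dfrac{e^2}v\le\dfrac{\alpha(1+e)(1+h)}{2\bar\sigma^2}$.*

(c) *$\chi_2\le(1-\vartheta)/\vartheta^2$. If $c\ge1$, then $\chi_2\le\frac32-\sqrt{2-c^{-2}}$.*

(d) *If $\bar\sigma^2\ge2.1$ and $\vartheta\ge0.644$, then $\chi_2\le\bar\sigma^{-2}$.*

*Proof.* The measure $\mu$ has no atoms and has compact support in $(0,\infty)$. Moving it along a smooth vector field $g$ gives
$$\mathrm E_\mu\Big[\Big(\sigma-c-\frac{1-\alpha}\sigma\Big)g(\sigma)\Big]=\alpha\,\mathrm E_\mu\frac{\sigma g(\sigma)-\sigma'g(\sigma')}{\sigma^2-\sigma'^2}.$$
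The choice $g=1$ gives the formula for $\chi$. With $a:=(1-\alpha)u_2$, the choices $g=\sigma,\sigma^{-1},\sigma^{-3}$ give
$$\mathrm E_\mu\sigma^2=1+c\bar\sigma,\qquad cu+a=1,\qquad u_2+\alpha u_2^2=cu_3+(1-\alpha)u_4.\tag{3.1}$$
Jensen's inequality now yields (a). Note also that $e=\chi u-a$.

The weight $\omega=(\sigma-\sigma')^2/(\sigma\sigma')$ has $\mathrm E_\mu\omega=2e$ and $\mathrm E_\mu[\omega(\sigma+\sigma')]=2\bar\sigma(e+w)$. Since $4/(\sigma+\sigma')=1/\sigma+1/\sigma'-\omega/(\sigma+\sigma')$, the Cauchy–Schwarz inequality gives
$$\chi\le\delta u-\frac{\alpha e^2}{2\bar\sigma(e+w)}.\tag{3.2}$$
This is the first claim of (b). The second follows from it, from $e=\chi u-a$, and from $u_2\ge u^2+e^2/v$.

Log-convexity of moments gives $u_3\ge u_2^2/u$ and $u_4\ge u_2^3/u^2$. Then (3.1) implies $u_2\le u^2(1+\alpha u_2)$. Using also $(\sigma+\sigma')^2\ge4\sigma\sigma'$, we obtain
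$$a\le u^2(1-\alpha+\alpha a),\qquad\chi_2\le a+\alpha u^2/2.\tag{3.3}$$
Hence $c^2\chi_2\le(1-a)^2(\delta+\alpha a)\le\delta(1-a)^2(1+2a)\le\delta\le\bar\sigma\chi$, which is the first claim of (c). Eliminating $\alpha$ from (3.3) instead gives
$$\chi_2\le\frac32-(1-a)\Big(1-\frac1{2c^2}\Big)-\frac1{2(1-a)},$$
and the arithmetic-geometric mean inequality gives the second claim.

Finally, $\bar\sigma(e+w)=u-\bar\sigma a\le u$. So (3.2) and (3.3) give $\chi_2\le u^2-e-\alpha e^2/2$. From $\chi\le\delta u$ and $a\ge(1-\alpha)u^2$ we get $\alpha/2\ge e/u^2$. With $x=e/(1+e)$, it follows that
$$\chi_2-\bar\sigma^{-2}\le e\big((2+e)\bar\sigma^{-2}-1-\bar\sigma^2x^2\big).$$
Under the hypotheses of (d), $x\le0.356$ and so $e\le x+1.56x^2$. The bracket is then at most $-0.0476+0.4762x-1.357x^2<0$. □

The next result is a special case of [3, Theorems 2.8 and 2.10], together with the standard equation for the free resolvent.

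**Lemma 3.5 ([3]).** *Let $M=M_0+\sum_kg_kM_k$ be a symmetric matrix of size at most $n^2$, with independent standard Gaussians $g_k$. Put $\mathcal S(G)=\sum_kM_kGM_k$. Suppose that $\|\mathcal S(I)\|=O(1)$ and that the covariance matrix of the entries of $M$ has norm $O(1/n)$. Let*
$$M_{\rm free}=M_0\otimes1+\mathsf l+\mathsf l^*,\qquad\mathsf l=\sum_kM_k\otimes l_k,$$
*where the $l_k$ are the creation operators on the full Fock space, with vacuum expectation $\mathbb E_0$. Then whp the spectrum of $M$ lies within $o(1)$ of that of $M_{\rm free}$. For fixed nonreal $z$, the matrix $G=\mathbb E_0(z-M_{\rm free})^{-1}$ satisfies $G^{-1}=z-M_0-\mathcal S(G)$ and $\|\mathbb E(z-M)^{-1}-G\|\to0$.*

**Lemma 3.6 (Pinning).** *Let $V$ be a square integrable $n\times r$ random matrix, let $\mathcal O,J$ be random elements, and let $G$ be an independent Gaussian matrix of level one. Put $\mathcal O^\gamma=(\mathcal O,\sqrt\gamma V+G)$. Then, with $\mathrm I$ denoting mutual information,*
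$$\mathbb E\big\|\mathbb E[V|\mathcal O,J]-\mathbb E[V|\mathcal O]\big\|_F^2\le\mathbb E\big\|\mathbb E[V|\mathcal O^\gamma]-\mathbb E[V|\mathcal O]\big\|_F^2+\frac{2\,\mathrm I(V;J|\mathcal O)}{\gamma n}.$$

*Proof.* Write $\operatorname{mmse}(\cdot)=\mathbb E\|V-\mathbb E[V|\,\cdot\,]\|_F^2$. By [11], $\mathrm I(V;\sqrt\gamma V+G|\mathcal O)=\frac n2\int_0^\gamma\operatorname{mmse}(\mathcal O^s)\,ds$. Apply this with and without $J$, and use the chain rule:
$$\tfrac{\gamma n}2\operatorname{mmse}(\mathcal O^\gamma)\le\mathrm I(V;\sqrt\gamma V+G|\mathcal O)\le\tfrac{\gamma n}2\operatorname{mmse}(\mathcal O,J)+\mathrm I(V;J|\mathcal O).$$
Pythagoras' theorem finishes the proof. □

## 4 The Upper Bound

**Theorem 4.1.** *For every $\epsilon>0$, whp $\max f\le r(\Lambda_m(\alpha)+\epsilon)^2$.*

*Proof.* Fix $w$ with $\|w\|^2=r$, and put $H_w(X)=\sum_iw_i\mathcal A\mathbf x_i^m$. Let $g$ be an independent standard Gaussian and $Z$ a Gaussian matrix of level one. The processes
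$$H_w(X)+\sqrt{(m-1)r/n}\;g\qquad\text{and}\qquad\sqrt m\,\langle Z\operatorname{diag}(w),X\rangle$$
have equal variances. By Lemma 3.1 the first has the larger covariances. Slepian's inequality and Lemma 3.2 give, uniformly in $w$,
$$\mathbb E\exp(yn\max H_w)\le\exp\Big(N\big(\Psi_\alpha(\sqrt m\,y)-\tfrac{m-1}2y^2+o(1)\big)\Big).$$
For $\eta>0$ and a suitable $y$, Markov's inequality bounds the probability of $\max H_w\ge r(\Lambda_m(\alpha)+\eta)$ by $\exp(-c_\eta N)$. The sphere $\|w\|^2=r$ has an $\eta\sqrt r$-net of size $(3/\eta)^r=\exp(o(N))$. The maximum of $H_w(X)$ over this net is at least $(1-\eta)\sqrt{rf(X)}$. A union bound completes the proof. □

## 5 The Entropy Inequality

Let $Z=XS\sim\nu_c$. Let $(B_t)_{0\le t\le1}$ be a Brownian bridge from $0$ to $Z$, with variance $1/n$ per unit time. Put
$$U_t(B_t)=\mathbb E[X|B_t],\qquad\Gamma_n(t)=\mathbb E\|U_t\|_F^2/r.$$
The process $B$ is a Brownian motion tilted by $\exp(cn\|B_1\|_*)$. Since $\nabla\|Z\|_*=X$, its drift is $cU_t$, and the density of $B_t$ has logarithmic gradient $n(cU_t-B_t/t)$; see [18]. Girsanov's theorem and Itô's isometry give

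$$k_n(t):=\frac2N\mathrm{KL}(B_t\,\|\,\text{Gaussian of level }t)=c^2\int_0^t\Gamma_n,\qquad\Gamma_n'=\frac1N\mathbb E\|\nabla U_t\|_F^2.$$

Moreover $\Gamma_n(1)=1$ and $k_n(1)\to2(c\bar\sigma-\Psi_\alpha(c))=I_\alpha(\mu)$.

**Lemma 5.1 (Logistic Inequality).** *Let $\bar\sigma_n=\mathbb E\operatorname{tr}S/r$ and $\vartheta_n=c/\bar\sigma_n$. Then $t\Gamma_n'\ge\Gamma_n(1-\vartheta_n\Gamma_n)$ on $(0,1)$.*

*Proof.* Put $F(B)=U_t(B)-bB$ with $b=\Gamma_n/(t\bar\sigma_n)$, so that $\mathbb E\langle F(B_t),X\rangle=0$. The map $F$ commutes with left and right orthogonal transformations. Hence $\mathbb E[F(B_t)|X]$ is a fixed multiple of $X$, and the multiple is zero.

Given $X$, we have $B_t=tXS+\sqrt{t(1-t)}\,G$ with $(S,G)$ $n$-log-concave. The Poincaré inequality gives $\mathbb E\|F\|_F^2\le\frac tn\mathbb E\|\nabla F\|_F^2$. Conditioning and integration by parts give
$$\mathbb E\langle U_t,B_t\rangle=rt\bar\sigma_n,\qquad\mathbb E\|B_t\|_F^2=rt(1+c\bar\sigma_nt),\qquad\mathbb E\operatorname{div}U_t=N(\bar\sigma_n-c\Gamma_n).$$
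After substitution the inequality reads $\Gamma_n+\vartheta_n\Gamma_n^2\le t\Gamma_n'+2\vartheta_n\Gamma_n^2$. □

**Lemma 5.2 (Stability of the Polar Factor).** *For $0<t<1$ and $\tau=(1-t)/t$, we have $\liminf\sqrt{\Gamma_n(t)}\ge1-\chi_2\tau/2$.*

*Proof.* Let $Y=B_t/t=Z+\sqrt\tau\,G$. The matrix $\frac2\pi\int_\epsilon^{1/\epsilon}Y(Y^\top Y+\eta^2)^{-1}d\eta$ has norm at most one. Its expected inner product with $X$ is therefore at most $r\sqrt{\Gamma_n(t)}$. Put
$$a_0=\tau(1-\alpha),\qquad b(\omega)=1-\tau\alpha\,\mathrm E_\mu\frac1{\sigma^2+\omega},\qquad J(\omega)=\mathrm E_\mu\frac\sigma{\sigma^2+\omega}.$$

Given $Z$, apply Lemma 3.5 to the symmetric dilation of $Y$ at $z=i\eta$. Up to $o(1)$, the expected resolvent is the inverse of $\begin{pmatrix}i\omega_1&-Z\\-Z^\top&i\omega_2\end{pmatrix}$. Here $\omega_1,\omega_2>0$ and $\omega=\omega_1\omega_2$ satisfy $\eta=\omega_1b(\omega)=\omega_2(b(\omega)-a_0/\omega)$, as in [7]. Thus
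$$\tfrac1r\mathbb E\langle X,Y(Y^\top Y+\eta^2)^{-1}\rangle\to J(\omega),\qquad\eta^2=b^2\omega-a_0b.$$
The function $\eta(\omega)$ increases from $0$ to $\infty$ on $(\omega_0,\infty)$, where $\omega_0b(\omega_0)=a_0$. Set $\eta=0$ on $[0,\omega_0]$. Letting $\epsilon\to0$ and integrating by parts, we get
$$\liminf\sqrt{\Gamma_n(t)}\ge\frac2\pi\int_0^\infty\eta(\omega)(-J'(\omega))\,d\omega.$$

The function $b(\omega)$ is increasing, and $\sqrt{b^2\omega-a_0b}-b\sqrt\omega$ increases with $b\ge a_0/\omega$. Hence, on both sides of $\omega_0$,
$$\eta(\omega)\ge b(\omega)\sqrt\omega+b(\omega_0)\big(\sqrt{(\omega-\omega_0)_+}-\sqrt\omega\big).$$
Against $-\frac2\pi J'$, the first term integrates to $1-\tau\alpha\mathrm E_\mu(\sigma+\sigma')^{-2}$. The second integrates to $b(\omega_0)\big(\mathrm E_\mu[\sigma/\sqrt{\sigma^2+\omega_0}]-1\big)\ge-a_0u_2/2$. □

The following estimate is needed only for $m=3$.

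**Lemma 5.3.** *If $\alpha\ge1/2$ and $\bar\sigma=1.51$, then $I_\alpha(\mu)<\frac23c^2$.*

*Proof.* **Part I.** We show that $\bar\sigma\chi\le\delta+0.09$. Suppose not. Then $v\le0.41\alpha$ and $w\le0.18\alpha(1+e)$. Lemma 3.4(a) gives $e\le1/(\bar\sigma^2-1)\le0.79$, and Lemma 3.4(b) gives $e/(1+e)\le(1+h)/4.56$. Two substitutions yield $e\le0.37$ and then $e\le0.34$. Thus $w\le0.242\alpha$ and $h\le0.142$.

For $x=e/\alpha$, Lemma 3.4(b) now gives
$$x+2.43(1-\alpha)x^2-0.2505(1+\alpha x)\le0.$$
The left side increases with $x$. At $x=0.105+0.23\alpha$ it is concave in $\alpha\in[\frac12,1]$ and positive at both ends. So $e\le\alpha(0.105+0.23\alpha)$. Since $h\le(e+w)/4$,
$$\bar\sigma\chi-\delta\le0.105\alpha+0.168375\alpha^2-0.20125\alpha^3<0.089,$$
a contradiction. Therefore $c\ge c_-:=(1.1901+\alpha/2)/1.51$.

**Part II.** The measure $\mu$ minimizes $I_\alpha$ among measures of mean $\bar\sigma$. The semicircle law $\mu_p$ with this mean and variance $p\bar\sigma^2$, where $p<1/4$, has
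$$I_\alpha(\mu_p)=\bar\sigma^2(1+p)-\log\bar\sigma^2+2(1-\alpha)\ell_1+\alpha\big(\tfrac14-\log(2\sqrt p)+\ell_2\big)+C_\alpha.$$
Here $\ell_1=\sum_{k\ge1}\mathrm{Cat}_k\,p^k/(2k)$ and $\ell_2=\sum_{k\ge1}\mathrm{Cat}_k\mathrm{Cat}_{k+1}(p/4)^k/(2k)$, with $\mathrm{Cat}_k$ the Catalan numbers. The power series of $\log(1-\alpha)$ shows that $\partial_\alpha^2C_\alpha\ge1/2$. Hence $\frac23c_-^2-I_\alpha(\mu_p)$ is concave in $\alpha$, and it suffices to check the ends of three intervals.

| interval | $p$ | upper bounds for $I_\alpha(\mu_p)$ at the ends | lower bounds for $\frac23c_-^2$ at the ends |
|---|---|---|---|
| $[0.5,0.6]$ | 0.09 | 0.604, 0.641 | 0.606, 0.649 |
| $[0.6,0.8]$ | 0.12 | 0.644, 0.728 | 0.649, 0.739 |
| $[0.8,1]$ | 0.18 | 0.736, 0.833 | 0.739, 0.835 |

□

**Theorem 5.4 (Entropy Inequality).** *For every $m\ge3$ there is $c>0$ such that, with $y=c/\sqrt m$,*

(a) *$2(c\bar\sigma-\Psi_\alpha(c))=(m-1)y^2$;*

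(b) *$(m-1)\chi_2<1$;*

(c) *$k_n(t)\le(m-1)y^2\,t^{m/(m-1)}+o(1)$ uniformly on $[0,1]$.*

*Proof.* **Part I. Choice of $c$.** Let $\Gamma$ be any subsequential pointwise limit of the increasing functions $\Gamma_n$. By Lemma 5.1, $\Gamma/(t(1-\vartheta\Gamma))$ is nondecreasing. Consequently, for $q\le1$,
$$\Gamma(t)\le q\ \Longrightarrow\ \int_0^t\Gamma\le tq\,\Phi(\vartheta q),\qquad\Phi(\theta):=\int_0^1\frac{s\,ds}{1-\theta+\theta s}.\tag{5.1}$$
The function $\Phi$ is strictly increasing. It equals $(1+z)(z-\log(1+z))/z^2$ at $\theta=z/(1+z)$.

The ratio $2(c\bar\sigma-\Psi_\alpha)/c^2=\int_0^1\Gamma$ is continuous in $c$ and is at least $1-2/c$. It is also at most $\Phi(\vartheta)$, which tends to $1/2$ as $c\to0$. So it takes the value $(m-1)/m$, which is (a). If $m=3$ and $\alpha\ge1/2$, Lemma 5.3 allows us to choose such a $c$ with $\bar\sigma\ge1.51$.

Put $\vartheta_3=0.644$, and $\vartheta_m=m/(m+1)$ for $m\ge4$. Then $\Phi(\vartheta_m)\le(m-1)/m$. Indeed $\Phi(0.644)<0.6663$, and for $m\ge4$ the claim is $2m\le(m+1)\log(m+1)$. By (5.1) at $t=q=1$, we obtain $\vartheta\ge\vartheta_m$.

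**Part II. A bound on $\chi_2$.** We claim that
$$\chi_2<T(q):=\frac{2(1-\sqrt q)\,q^{m-1}}{1-q^{m-1}}\qquad\text{for }\vartheta_m/\vartheta\le q\le1,\tag{5.2}$$
where $T(1)=1/(m-1)$. This contains (b).

Let $m\ge4$. The function $(1-\vartheta)\vartheta^{m-3}$ decreases on $[\vartheta_m,1]$. Lemma 3.4(c) therefore gives
$$(m-1)\chi_2\le(1-m^{-2})(\vartheta_m/\vartheta)^{m-1}<q^{m-1}\le(m-1)T(q).$$

Let $m=3$. Then $T(q)\ge(5q-1)/8$, because for $x=\sqrt q$
$$16x^4-(5x^2-1)(1+x^2)(1+x)=(1-x)^3(5x^2+4x+1).$$
It remains to show that $\chi_2<0.4025/\vartheta-0.125$. There are three cases.

- If $\alpha\le1/2$, then $\bar\sigma^2\ge\delta/(1-\vartheta)\ge2.1$. Lemma 3.4(d) gives $\chi_2\le\frac43(1-\vartheta)$. This suffices, since $\frac43\vartheta^2-\frac{35}{24}\vartheta+0.4025$ has no real root.
- If $\alpha>1/2$ and $\vartheta\le0.71$, Lemma 3.4(d) gives $\chi_2\le1.51^{-2}<0.439$. The required bound exceeds $0.441$.
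- If $\alpha>1/2$ and $\vartheta\ge0.71$, Lemma 3.4(c) gives $\chi_2\le\frac32-\sqrt{2-(1.51\vartheta)^{-2}}$, which is convex in $1/\vartheta$. At $\vartheta=0.71$ and $\vartheta=1$ it is below $0.438$ and $0.251$. The required bounds there exceed $0.441$ and $0.277$.

**Part III. Proof of (c).** The function $D(t)=\int_0^t(s^{1/(m-1)}-\Gamma(s))\,ds$ vanishes at $0$ and $1$. Suppose it has a negative minimum at $t$, and put $q=t^{1/(m-1)}$. Its right derivative there is nonnegative, so $\Gamma(t)\le q$.

If $\vartheta q\le\vartheta_m$, then (5.1) gives $D(t)\ge0$. Otherwise (5.2) and Lemma 5.2 give $\Gamma(t)>q$. Both are contradictions. So $D\ge0$ for every subsequential limit, and (c) follows. □

## 6 The Lower Bound

Take $c$ and $y$ from Theorem 5.4, and put $\lambda=y+\sqrt m\,\chi$ and $\kappa=\lambda-\bar\sigma$. By part (a) of that theorem,
$$\lambda=\Psi_\alpha(c)/y-(m-1)y/2\ge\Lambda_m(\alpha).$$

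**Theorem 6.1.** *For every $\epsilon>0$, whp $\max_X\sum_i\mathcal A\mathbf x_i^m\ge r(\lambda-\epsilon)$. In particular, $\max f\ge r(\lambda^2-\epsilon)$ whp.*

*Proof.* We construct a random tensor that has a frame of nearly this value and has relative entropy $o(N)$ from a Gaussian tensor. Within the proof, $\mathcal A$ denotes this planted tensor. Fix a small $\eta>0$. Constants $C$ depend only on $m,\alpha,\eta$, and all estimates are uniform in the parameters $s,t,\varepsilon$ below. The proof has five parts.

**Part I. The planted model.** Since $m\ge3$, the map
$$\iota_X(V)=\sum_i\Big(\sqrt m\operatorname{sym}(\mathbf x_i^{m-1}\otimes\mathbf v_i)-(\sqrt m-1)(\mathbf x_i^\top\mathbf v_i)\,\mathbf x_i^m\Big)$$
is an isometry from $\mathbb R^{n\times r}$ into the symmetric tensors. The $n\times n^{m-1}$ flattening of $\iota_X(V)$ has norm at most $C\|V\|$.

Let $Z=XS$ have law $\nu_c$ conditioned on $s_-I\preceq S\preceq s_+I$. This event is convex in $S$ and has probability $1-o(1)$, so the properties in Lemma 3.3 persist. Let $s,t\ge0$ with $\ell:=1-s-t\ge\eta/4$, and let $\varepsilon\in[0,1]$. Split a Brownian bridge from $0$ to $Z$ into increments $U,B,R$ over intervals of lengths $s,t,\ell$. Take independent Gaussians $\mathcal A^\circ$ of level $s$ and $G$ of level one. Define
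$$U^\circ=U+s\kappa X-\iota_X^*\mathcal A^\circ,\qquad\mathcal A=\mathcal A^\circ+\iota_X(U^\circ),\qquad Y=\varepsilon X+\sqrt\varepsilon\,G.$$
The observation is $\mathcal O=(\mathcal A,B,Y)$. The *null law* makes its components independent Gaussians of levels $s,t,\varepsilon$.

Write $\lambda_i=\mathcal A\mathbf x_i^m$ and $K=S+\operatorname{diag}\big((\sqrt m-1)\lambda_i+s\kappa\big)$. Then
$$R=Z-B-\iota_X^*\mathcal A+s\kappa X=XK-B-\sqrt m\,[\mathcal A\mathbf x_1^{m-1},\dots,\mathcal A\mathbf x_r^{m-1}].\tag{6.1}$$
Let $\varphi_\ell$ be the Gaussian density of level $\ell$. Given $Z$, the density of $\mathcal O$ with respect to the null law is
$$\frac{\varphi_\ell(R)}{\varphi_1(Z)}\exp\Big(n\kappa\sum_i\lambda_i+n\langle Y,X\rangle-\frac N2(s\kappa^2+\varepsilon)\Big).\tag{6.2}$$
It solves the backward heat equation in $(t,B)$ and in $(s,\mathcal A)$. Its logarithmic gradients in $B$ and $\mathcal A$ are $nD$ and $n\mathcal D$, where
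$$D=R/\ell,\qquad\mathcal D=\iota_X(D+\kappa X).$$
Hence $F(s,t,\varepsilon):=\mathrm{KL}(\mathcal O\,\|\,\text{null})/N$ satisfies
$$\partial_tF=\frac1{2r}\mathbb E\big\|\mathbb E[D|\mathcal O]\big\|_F^2,\qquad\partial_sF=\frac1{2r}\mathbb E\big\|\mathbb E[\mathcal D|\mathcal O]\big\|^2.\tag{6.3}$$

By concentration, whp $\max_{ij}|S_{ij}-\bar\sigma\delta_{ij}|=o(1)$ and $\|U^\circ\|,\|D\|,\rho(\mathcal A)\le C$. With $\beta=s(m-1)$, it follows that whp, uniformly in $i$,
$$\lambda_i=s\lambda+o(1),\qquad\mathbf x_i^\top\mathbf d_i=\bar\sigma+o(1),\qquad\|K-S-\beta\chi I\|=o(1).\tag{6.4}$$

**Part II. The Hessian.** On the tangent space define
$$M(X,K)=L_K-W_X(\mathcal A),\qquad W_X(\mathcal A)V=\sqrt m\,(m-1)\,\Pi_X[\mathcal A\mathbf x_i^{m-2}\mathbf v_i]_{i\le r}.$$
We show that whp $M\succeq g_0I$ for a constant $g_0>0$. We also show that whp, for all directions $(V,K')$ in the variables $(X,K)$,
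$$\partial_{(V,K')}\log\det M=\operatorname{tr}(L_S^{-1}L_{K'})+o(n\sqrt r)\,(\|V\|_F+\|K'\|_F).\tag{6.5}$$

Condition on $Z$, and choose coordinates in which the $\mathbf x_i$ are basis vectors. Before compression, $W_X(\mathcal A^\circ)$ is block diagonal, with entries $w_{iab}$ in block $i$, where $a,b\ne i$. The entries $w_{iaa}$ are uniformly $o(1)$ whp, and we discard them when applying Lemma 3.5. The others have variance $\beta/n$. For $m\ge4$ they are independent apart from $w_{iab}=w_{iba}$. For $m=3$ they are independent apart from symmetry in all three indices.

The operator $W_X(\iota_XU^\circ)$ vanishes for $m\ge4$. For $m=3$ it is the compression of a diagonal matrix with entries $o(1)$. So $M^\circ:=L_S+\beta\chi I-W_X(\mathcal A^\circ)$ satisfies $\|M-M^\circ\|=o(1)$ whp.

Let $H=L_S^{-k}$ with $k\in\{1,2\}$, extended by zero to $\mathbb R^{n\times r}$. Put $\chi_1=\chi$. The entries of $H$ are Lipschitz in $S$. Concentration, invariance and Lemma 3.4(a) give, whp and uniformly in $i,j$,
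$$\frac1n\sum_bH_{bi,bj}=\chi_k\delta_{ij}+o(1).\tag{6.6}$$
Likewise, the entries $H_{ji,ji}$ with $i\ne j$ are all within $o(1)$ of one nonnegative number.

Before compression, the diagonal blocks of $\mathcal S(H)$ are thus $\beta\chi_kI+o(1)$ on $\mathbf x_i^\perp$. For $m\ge4$ there are no other blocks. For $m=3$ and $i\ne j$, the entry $(ai,dj)$ is
$$\frac\beta n\Big(\delta_{aj}H_{di,ij}+\delta_{di}H_{ji,aj}+\delta_{aj}\delta_{di}\sum_bH_{bi,bj}+\delta_{ad}H_{ji,ij}\Big),$$
where the remaining index in each term avoids $i$ and $j$. The first two terms have operator norm $O(n^{-1/2})$, by a Frobenius bound on each of their blocks. The third is $o(1)$ by (6.6). In the fourth, $H_{ji,ij}=-H_{ji,ji}$, because $X^\top V$ is skew for tangent $V$. For each $a$, that term is therefore a nonpositive multiple of an all-ones matrix, up to $o(1)$. In all cases,
$$\mathcal S(L_S^{-k})=\beta\chi_kI-P_k+o(1),\qquad0\preceq P_k\preceq CI,\qquad\operatorname{rank}P_k\le n.$$

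Now take $H=L_S^{-1}$ and use the factorization behind Lehner's formula [19]:
$$L_S+\mathcal S(H)+\mathsf l+\mathsf l^*=(1+H\mathsf l)^*L_S(1+H\mathsf l).$$
By Theorem 5.4(b), $\|H\mathsf l\|^2=\|\mathcal S(H^2)\|\le\beta\chi_2+o(1)$ stays below one. So this operator is uniformly positive definite, and the Neumann series shows that its inverse has vacuum expectation $H$. The free model of $M^\circ$ differs from it by $P_1+o(1)$. Lemma 3.5 gives $M,M^\circ\succeq g_0I$ whp.

Let $\psi$ be smooth, compactly supported and equal to $\log$ on $[g_0/4,C]$, with $C$ large. Applying Lemma 3.5 with $z$ near zero, and using $\operatorname{rank}P_1=o(N)$, we also obtain
$$\|\mathbb E\psi'(M^\circ)-L_S^{-1}\|_F=o(\sqrt N).\tag{6.7}$$

A tangent vector can be written $V=\Omega X$, with $\Omega$ skew and linear in $V$, $\|\Omega\|\le3\|V\|$ and $\|\Omega\|_F\le3\|V\|_F$. Let $\Omega\cdot\mathcal A$ denote the derivative of $\mathcal A$ under the rotation of its arguments generated by $\Omega$. The left side of (6.5) is $\operatorname{tr}[\psi'(M)(L_{K'}-W_X(\Omega\cdot\mathcal A))]$. For every symmetric tensor $\mathcal T$,
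$$\|W_X(\mathcal T)\|_F\le C\|\mathcal T\|,\qquad\|W_X(\Omega\cdot\mathcal T)\|_F\le C\min\{\|V\|\|\mathcal T\|,\ \sqrt n\,\rho(\mathcal T)\|V\|_F\}.$$
The flattening bound gives $\|\Omega\cdot\iota_XU^\circ\|\le C\|V\|_F$. Within the error allowed in (6.5), we may therefore replace the left side by the linear form
$$\Xi(V,K')=\operatorname{tr}\big[\psi'(M^\circ)\big(L_{K'}-W_X(\Omega\cdot\mathcal A^\circ)\big)\big].$$
Rotation invariance of $\mathcal A^\circ$ gives $\mathbb E\Xi(V,0)=0$, and (6.7) evaluates $\mathbb E\Xi(0,K')$. The Poincaré inequality in $\mathcal A^\circ$ and the bounds above give
$$\operatorname{Var}\Xi(V,K')\le C\big(r\|V\|^2+\|V\|_F^2+\|K'\|_F^2\big).$$
Averaging over standard Gaussian $(V,K')$ yields $\mathbb E\|\Xi-\mathbb E\Xi\|^2=O(N)=o(n^2r)$. This proves (6.5).

**Part III. An integration by parts.** Put $\Theta=D-cX$ and $\hat\Theta=\mathbb E[\Theta|\mathcal O]$. We show that
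$$\mathbb E\|\hat\Theta\|_F^2\le(C\sqrt\varepsilon+o(1))\,r.\tag{6.8}$$

Fix $\mathcal O$. By (6.2), the conditional density of $(X,K)$ on its support is proportional to
$$p=\det L_S\,\exp\Big(n\Big[c\operatorname{tr}S+\kappa\sum_i\lambda_i-\frac{\|R\|_F^2}{2\ell}+\langle Y,X\rangle\Big]\Big).$$
By (6.1), the map $(X,K)\mapsto R$ has a block triangular differential with determinant $\det M$. Where $M\succ0$, let $\xi=(V,K')$ be the pullback of the constant vector field $\hat\Theta$. It preserves the volume $\det M\,dX\,dK$, so $\operatorname{div}\xi=-\partial_\xi\log\det M$.

Choose a cutoff $0\le\zeta\le1$ that is $C$-Lipschitz in $(X,K)$ and equals one whp. Let it be supported where $M\succeq g_0I/2$, $\rho(\mathcal A)\le C$ and $s_-I\prec S\prec s_+I$. On its support, $\|\xi\|\le C\|\hat\Theta\|_F$. The divergence theorem gives
$$\mathbb E\big[\zeta\,\partial_\xi(\log p-\log\det M)\big]=-\mathbb E\,\partial_\xi\zeta=O(\sqrt r).\tag{6.9}$$

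Write $\Sigma=\partial_\xi\sum_i\lambda_i$. By (6.5) and (6.6), whp
$$\partial_\xi(\log\det L_S-\log\det M)=-n(\sqrt m-1)\chi\Sigma+o(n\sqrt r)\|\hat\Theta\|_F.$$
On the whole support of $\zeta$, this error is at most $Cn\sqrt r\|\hat\Theta\|_F$.

Next, (6.1) gives $\langle R+B,X\rangle=\operatorname{tr}K-\sqrt m\sum_i\lambda_i$ and $\langle R+B,V\rangle=-\Sigma/\sqrt m$. Differentiating the first identity yields
$$\partial_\xi\operatorname{tr}S=\langle\hat\Theta,X\rangle+(1-m^{-1/2})\Sigma.$$
Since $c-y+\kappa=(\sqrt m-1)\chi$, all terms containing $\Sigma$ cancel. Equation (6.9) becomes
$$\mathbb E\,\zeta\big(\langle Y,V\rangle-\langle\Theta,\hat\Theta\rangle\big)=o(r).$$
Now $\mathbb E\|Y\|_F^2\le2\varepsilon r$, and $\|\Theta\|_F/\sqrt r$ has bounded moments. This proves (6.8).

**Part IV. Overlaps.** Put $\hat X=\mathbb E[X|\mathcal O]$ and $q(s,t,\varepsilon)=\mathbb E\|\hat X\|_F^2/r\in[0,1]$. By data processing, $q$ is nondecreasing in $t$ and $\varepsilon$. Let $\ell\ge\eta/2$, fix $0<\gamma\le\eta/4$, and set
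$$\Delta=q(s,t+\gamma,\varepsilon+\gamma)-q(s,t,\varepsilon),\qquad\mathrm{err}=C(\Delta+\gamma+\sqrt\varepsilon)^{1/2}+o(1).$$
We write $\approx$ for equality up to $r\cdot\mathrm{err}$. We claim that
$$2r\,\partial_tF\approx c^2rq,\qquad2r\,\partial_sF\approx y^2rq^m.\tag{6.10}$$
The first relation follows from (6.3) and (6.8). We turn to the second.

Increasing $\varepsilon$ by $\gamma$ amounts to observing $\sqrt\gamma X$ in fresh noise of level one. Increasing $t$ by $\gamma$ reveals an increment equal to $\gamma D$ plus independent noise of level $\gamma(1-\gamma/\ell)$. It also changes $D$ by $O(\sqrt{\gamma r})$ in $L^2$. In view of (6.8), the first term on the right of Lemma 3.6 is at most $r\cdot\mathrm{err}^2$, both for $V=X$ and for $V=D$. So any $J$ that carries conditional information $o(N)$ about $(X,D)$ changes the conditional means of $X$ and $\Theta$ by at most $\sqrt r\cdot\mathrm{err}$ in $L^2$.

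Let $\mathfrak T$ be the set of $r\times r$ matrices whose absolute row and column sums are at most one. Its members have norm at most one. Rounding entries toward zero to multiples of $n^{-1/2}$ moves a member by $o(\sqrt r)$ in Frobenius norm. The rounded matrices form a set $\mathfrak T_0$ of size $\exp(O(r\sqrt n\log n))=\exp(o(N))$.

Let $(X',\Theta')$ be a conditionally independent copy of $(X,\Theta)$ given $\mathcal O$, and put $Q=X^\top X'$. For any random $T\in\mathfrak T_0$, the element $J=(X',\Theta',T)$ carries conditional information at most $\log|\mathfrak T_0|$ about $(X,D)$. We use this to replace $\Theta$ and $X$ by their conditional means. We then use $J=T$ to do the same for $X'$. This gives
$$\mathbb E\max_{T\in\mathfrak T}|\langle\Theta T,V'\rangle|\approx0\quad\text{for }V'\in\{X',\Theta'\},\qquad\mathbb E\max_{T\in\mathfrak T}|\langle T,Q-\hat X^\top\hat X\rangle|\approx0.\tag{6.11}$$

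We next replace $\hat X^\top\hat X$ by $qI$. For $T\in\mathfrak T_0$ put $P=(2I+T+T^\top)/4$, so that $0\preceq P\preceq I$. With a fresh Gaussian matrix $G'$ of level one, define
$$j_T=-\log\mathbb E_{X'}\exp\Big(n\sqrt\gamma\,\langle G',(X'-X)P^{1/2}\rangle-\frac{n\gamma}2\|(X'-X)P^{1/2}\|_F^2\Big).$$
If $T$ is a function of $\mathcal O$, then $\mathbb Ej_T=\mathrm I(X;\sqrt\gamma XP^{1/2}+G'|\mathcal O)$. This observation is less informative than $\sqrt\gamma X+G'$. The formula of [11] used in Lemma 3.6 therefore gives
$$\mathbb Ej_T=\frac{n\gamma}2\Big(\mathbb E\operatorname{tr}\big[P(I-\hat X^\top\hat X)\big]+O(r\Delta)\Big).\tag{6.12}$$

By rotation invariance we may fix $X$. Then $(\mathcal O,G')$ is a $C$-Lipschitz affine image of an $n$-log-concave vector. Consider the convex set on which $\rho(\mathcal A)\le C$ and $\|B\|_F\le C\sqrt r$, which has probability $1-o(1)$. The logarithmic gradients of (6.2) show that every $j_T$ is $Cn\sqrt r$-Lipschitz on this set. Everywhere, $|j_T|\le Cn(r+\|G'\|_F^2)$. Concentration of Lipschitz extensions and a union bound give
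$$\mathbb E\max_{T\in\mathfrak T_0}|j_T-\mathbb Ej_T|=o(N).$$

Apply (6.12) to each deterministic $T$, and also to the $T$ that maximizes $\langle T,\hat X^\top\hat X-\mathbb E\hat X^\top\hat X\rangle$. Comparing the two shows that this maximum has expectation $O(r\Delta)+o(r)$. By permutation symmetry, the positive semidefinite contraction $\mathbb E\hat X^\top\hat X$ has diagonal entries $q$ and off-diagonal entries $O(1/r)$. With (6.11), we conclude that
$$\mathbb E\max_{T\in\mathfrak T}|\langle T,Q-qI\rangle|\approx0.$$
Taking $T=Q^{\circ(m-1)}$, and then diagonal sign matrices, gives
$$\mathbb E\sum_{ij}Q_{ij}^m\approx q\,\mathbb E\sum_iQ_{ii}^{m-1}\approx rq^m.$$

By (6.4), up to $o(\sqrt r)$ in $L^2$,
$$\mathcal D=\sum_i\big(y\,\mathbf x_i^m+\sqrt m\operatorname{sym}(\mathbf x_i^{m-1}\otimes\boldsymbol\theta_i)\big).$$
So $2r\,\partial_sF=\mathbb E\langle\mathcal D,\mathcal D'\rangle$ is, up to $o(r)$, the expectation of
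$$y^2\sum_{ij}Q_{ij}^m+\big\langle Q^{\circ(m-1)},\,cX^\top\Theta'+c\,\Theta^\top X'+\Theta^\top\Theta'\big\rangle+(m-1)\big\langle Q^{\circ(m-2)}\circ(X^\top\Theta'),\,\Theta^\top X'\big\rangle.$$
Since $m\ge3$, the Cauchy–Schwarz inequality shows that $Q^{\circ(m-2)}\circ(X^\top\Theta')$ lies in $\|\Theta'\|\,\mathfrak T$. The norm $\|\Theta'\|$ is bounded whp and has bounded moments. By (6.11), every term containing $\Theta$ or $\Theta'$ is $\approx0$. This proves (6.10).

**Part V. Interpolation.** Let $\varepsilon_0\le\eta/2$, $t_0\in[0,\varepsilon_0]$ and $\varepsilon\in[\varepsilon_0,2\varepsilon_0]$. Solve
$$t'(s)=-q(s,t(s),\varepsilon)^{m-1},\qquad t(1-\eta)=t_0,$$
backward to $s=0$. Along the solution $\ell\ge\eta/2$. By (6.10) and $c^2=my^2$,
$$F(1-\eta,t_0,\varepsilon)\le F(0,t(0),\varepsilon)-\frac{(m-1)y^2}2\int_0^{1-\eta}q^m\,ds+\int_0^{1-\eta}\mathrm{err}\,ds.$$
The conditioned law of $Z$ has density at most $1+o(1)$ with respect to $\nu_c$. Hence $F(0,t,\varepsilon)\le k_n(t)/2+\varepsilon/2+o(1)$. Hölder's inequality gives $\int q^m\,ds\ge(t(0)-t_0)^{m/(m-1)}$. By data processing and Theorem 5.4(c),
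$$F(1-\eta,0,0)\le F(1-\eta,t_0,\varepsilon)\le C\varepsilon_0+\int_0^{1-\eta}\mathrm{err}\,ds.$$

We average over $(t_0,\varepsilon)$. Since $q$ is nondecreasing in $t$, we have $\partial t(s)/\partial t_0\ge1$. Also $\Delta\ge0$, and $\iint\Delta\,dt\,d\varepsilon\le2\gamma$ by telescoping. So the average of $\Delta$ at each $s$ is at most $2\gamma/\varepsilon_0^2$. Letting $n\to\infty$, then $\gamma\to0$, then $\varepsilon_0\to0$, we obtain
$$F(1-\eta,0,0)\to0.$$

The function $\mathcal M(\mathcal A)=\max_X\sum_i\mathcal A\mathbf x_i^m$ is nonnegative for odd $m$ and is always at least $-r\rho(\mathcal A)$. It is also $\sqrt r$-Lipschitz. By (6.4), its planted mean at $s=1-\eta$ is at least $r(s\lambda-o(1))$. By the Gaussian transport inequality [17], its planted and null means differ by at most $r\sqrt{2F(1-\eta,0,0)}=o(r)$.

After rescaling, a Gaussian tensor of level one has $\mathbb E\mathcal M\ge r(\sqrt{1-\eta}\,\lambda-o(1))$. Let $\eta\to0$ and use Gaussian concentration. The statement about $f$ follows from $rf(X)\ge(\sum_i\mathcal A\mathbf x_i^m)^2$. □

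## 7 Conclusions

We found the limiting optimal value of the SLROA problem for real Gaussian symmetric tensors, for every fixed order $m\ge3$ and every limiting rank ratio in $(0,1]$. It gives a benchmark for the KKT points returned by the algorithm of [8]. It also gives the level that the diagonalization criterion reaches on pure Gaussian noise.

The proof does not produce an algorithm. Which value the shifted polar iteration attains from a random start, and whether any polynomial time method attains the optimal one, are not settled here.

## References

[1] A. Auffinger, G. Ben Arous and J. Černý, Random matrices and complexity of spin glasses, *Communications on Pure and Applied Mathematics* 66 (2013) 165–201.

[2] A. Auffinger and Y. Zhou, On properties of the spherical mixed vector p-spin model, arXiv:2007.06019, 2020.

[3] A.S. Bandeira, M.T. Boedihardjo and R. van Handel, Matrix concentration inequalities and free probability, *Inventiones Mathematicae* 234 (2023) 419–487.

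[4] J. Barbier and N. Macris, The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference, *Probability Theory and Related Fields* 174 (2019) 1133–1185.

[5] H.-B. Chen, Free energy of spherical vector spin glasses, arXiv:2611.00710, 2026.

[6] S. Dartois and B. McKenna, A moment-based approach to the injective norm of random tensors, arXiv:2603.01342, 2026.

[7] R.B. Dozier and J.W. Silverstein, On the empirical distribution of eigenvalues of large dimensional information-plus-noise-type matrices, *Journal of Multivariate Analysis* 98 (2007) 678–694.

[8] W. Du and S. Hu, A convergence analysis for an algorithm computing a symmetric low rank orthogonal approximation of a symmetric tensor, *Pacific Journal of Optimization* 18 (2022) 119–138.

[9] A. El Alaoui and A. Montanari, An information-theoretic view of stochastic localization, *IEEE Transactions on Information Theory* 68 (2022) 7423–7426.

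[10] F. Guerra, Broken replica symmetry bounds in the mean field spin glass model, *Communications in Mathematical Physics* 233 (2003) 1–12.

[11] D. Guo, S. Shamai and S. Verdú, Mutual information and minimum mean-square error in Gaussian channels, *IEEE Transactions on Information Theory* 51 (2005) 1261–1282.

[12] F. Hiai and D. Petz, *The Semicircle Law, Free Random Variables and Entropy*, American Mathematical Society, 2000.

[13] B. Huang and M. Sellke, A constructive proof of the spherical Parisi formula, arXiv:2311.15495, 2023.

[14] J. Husson and J. Ko, Spherical integrals of sublinear rank, arXiv:2208.03642, 2022.

[15] S. Karlin and Y. Rinott, Classes of orderings of measures and related correlation inequalities I, *Journal of Multivariate Analysis* 10 (1980) 467–498.

[16] J. Ko, The Crisanti–Sommers formula for spherical spin glasses with vector spins, arXiv:1911.04355, 2019.

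[17] M. Ledoux, *The Concentration of Measure Phenomenon*, American Mathematical Society, 2001.

[18] J. Lehec, Representation formula for the entropy and functional inequalities, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 49 (2013) 885–899.

[19] F. Lehner, Computing norms of free operators with matrix coefficients, *American Journal of Mathematics* 121 (1999) 453–486.

[20] J. Li, K. Usevich and P. Comon, On approximate diagonalization of third order symmetric tensors by orthogonal transformations, arXiv:1804.01358, 2018.

[21] E. Subag, The complexity of spherical p-spin models: a second moment approach, *Annals of Probability* 45 (2017) 3385–3450.
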